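# The Price of Graded Budgets: Conditional Time Lower Bounds for Partial Identification with Mostly Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget constraints bound a causal effect by stating how many of $n$ candidate instruments are valid up to each of $K$ thresholds. The `budgetIV` algorithm computes the resulting feasible set by trying all $S_{\boldsymbol b}$ assignments of instruments to thresholds, and its authors conjecture that this search is unavoidable. We prove a quantitative form of the conjecture under the randomized Exponential Time Hypothesis. For *every* budget vector $\boldsymbol b$, suitable thresholds and covariances encode any 3-SAT formula with $c\log S_{\boldsymbol b}$ clauses, where $c>0$ is universal. With $K=n$, this forces time $n^{\Omega(n)}$ even when the instruments outnumber the causal parameters by only two. The constant in the exponent can be improved: we decide feasibility in time $n^{(1/2+\varepsilon)n}$ times a polynomial in the input length. For a fixed number $d$ of causal parameters and $K$ a positive power of $n$, we determine the exponent exactly. A sweep takes $\tilde{\mathcal O}((nK)^d)$ operations, and the Strong Exponential Time Hypothesis rules out $\mathcal O((nK)^{d-\varepsilon})$, even for evenly spaced thresholds and budgets. In this regime, `budgetIV_scalar` has the optimal exponent.

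## 1 INTRODUCTION

When an exposure $\boldsymbol X$ and an outcome $Y$ share unobserved causes, instrumental variables (IVs) may still reveal the effect of one on the other. The assumptions that make a candidate a valid IV are seldom certain, so analysts often collect many candidates and assume that enough of them are valid. In linear models with a scalar exposure, a valid majority identifies the effect (Kang et al., 2016).

Penn et al. (2025) allow validity to come in degrees. The analyst chooses $K$ thresholds and states, for each, how many of the $n$ candidates violate the IV assumptions by at most that amount. Their algorithm `budgetIV` finds all values of the $d$ causal parameters that agree with these budgets. It solves linear programs for each of the $S_{\boldsymbol b}$ ways of assigning candidates to thresholds, and $S_{\boldsymbol b}$ can be as large as $n!$. For $d=1$, their variant `budgetIV_scalar` takes $\tilde{\mathcal O}(nK)$ time. They conjecture that the search over assignments cannot be dispensed with in general.

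NP-hardness says little about how far these algorithms can be improved. It already holds for one threshold (Amaldi and Kann, 1995), where the problem can be solved with $2^n$ linear programs, or in $\tilde{\mathcal O}(n^d)$ time for fixed $d$. No result about one threshold can therefore show that graded budgets need more time than this.

We show that they do. Our first lower bound applies to each budget vector separately: a formula of size proportional to $\log S_{\boldsymbol b}$ can be encoded in instances with exactly the budgets $\boldsymbol b$. The reduction chooses the thresholds, the covariances and $d$. Under the randomized Exponential Time Hypothesis, the optimal running time is then $S_{\boldsymbol b}^{\Theta(1)}$, up to a polynomial in the input length, along any efficiently computable sequence of budgets for which $S_{\boldsymbol b}$ grows regularly and superpolynomially. We complement this with an algorithm that nearly takes the square root of $S_{\boldsymbol b}$, at the cost of a factor $2^{\mathcal O(n)}$.

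Our second lower bound concerns fixed $d$, with $K$ a positive power of $n$. Under the Strong Exponential Time Hypothesis, the optimal time is $(nK)^{d\pm o(1)}$. With about as many thresholds as instruments, this is $n^{2d\pm o(1)}$, the square of what one threshold can require. Even a scalar effect then takes nearly quadratic time.

Sect. 2 states the problem. Sect. 3 gives the upper bounds and Sect. 4 the lower bounds. We review earlier work in Sect. 5 and discuss limitations in Sect. 6. All proofs are in the appendix.

## 2 PROBLEM SETUP

We use the model of Penn et al. (2025), writing $n:=d_{\boldsymbol Z}$ and $d:=d_{\boldsymbol\Phi}$. The outcome is
$$Y:=\boldsymbol\theta^*\cdot\boldsymbol\Phi(\boldsymbol X)+g_y(\boldsymbol Z,\boldsymbol\epsilon_y).$$
We are given $\boldsymbol\beta_y:=\mathrm{Cov}(Y,\boldsymbol Z)$ and $\boldsymbol\beta_\Phi:=\mathrm{Cov}(\boldsymbol\Phi(\boldsymbol X),\boldsymbol Z)$. A parameter $\boldsymbol\theta\in\mathbb R^d$ implies the vector of violations $h(\boldsymbol\theta):=\boldsymbol\beta_y-\boldsymbol\theta\cdot\boldsymbol\beta_\Phi$. We assume throughout that $\boldsymbol\beta_\Phi$ has rank $d$. Their condition (B1\*) requires in addition that no coordinate $h_i$ be constant. Logarithms are to base 2.

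### 2.1 Budget Constraints

Given thresholds $0\le\tau_1<\dots<\tau_K$ and integer budgets $0<b_1<\dots<b_K\le n$, define
$$\boldsymbol\Gamma:=\{\boldsymbol\gamma\in\mathbb R^n:\#\{i:|\gamma_i|\le\tau_\ell\}\ge b_\ell\text{ for all }\ell\in[K]\},\qquad \mathcal T:=\{\boldsymbol\theta:h(\boldsymbol\theta)\in\boldsymbol\Gamma\}.$$

Put $b_0:=0$, $b_{K+1}:=n$ and $\tau_{K+1}:=\infty$. We say that *tier* $\ell$ has $n_\ell:=b_\ell-b_{\ell-1}$ places. An *assignment* is a map $i\mapsto\ell(i)$ that sends exactly $n_\ell$ instruments to each tier $\ell$. Sorting the $|\gamma_i|$ shows that $\boldsymbol\gamma\in\boldsymbol\Gamma$ if and only if some assignment has $|\gamma_i|\le\tau_{\ell(i)}$ for all $i$. The assignments form the set $\boldsymbol\Sigma^{(\max)}_{\boldsymbol b}$ searched by `budgetIV`, and their number is
$$S_{\boldsymbol b}:=\frac{n!}{n_1!\cdots n_{K+1}!}.$$

Every input with $\mathcal T\neq\emptyset$ arises from a linear Gaussian model in which the budgets are correct. Pick $\boldsymbol\theta^*\in\mathcal T$, let $\boldsymbol Z\sim\mathcal N(0,I)$, and let $\boldsymbol\Phi$ be the identity. Then set $\boldsymbol X:=\boldsymbol\beta_\Phi\boldsymbol Z+\boldsymbol\epsilon_x$ and $Y:=\boldsymbol\theta^*\cdot\boldsymbol X+h(\boldsymbol\theta^*)\cdot\boldsymbol Z+\epsilon_y$, with Gaussian noise independent of $\boldsymbol Z$.

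### 2.2 Formalizing Hardness

**Definition 1 (Budget feasibility).** Given rational $(\boldsymbol\beta_y,\boldsymbol\beta_\Phi,\boldsymbol\tau,\boldsymbol b)$ of total bit length $L$, decide whether $\mathcal T\ne\emptyset$.

Any method that returns sharp bounds on the average treatment effect (ATE), or reports that the budgets are falsified, solves this problem. We allow bounded-error randomized algorithms. Accordingly, we use the randomized forms of two standard hypotheses (Impagliazzo and Paturi, 2001).

- **(ETH)** For some $\delta>0$, no algorithm decides 3-SAT with $m$ clauses in time $\mathcal O(2^{\delta m})$.
- **(SETH)** For every $\delta>0$ there is a $k$ such that no algorithm decides $k$-SAT with $N$ variables in time $\mathcal O(2^{(1-\delta)N})$.

Stating ETH in terms of clauses is equivalent to stating it in terms of variables (Impagliazzo et al., 2001).

## 3 THE ALGORITHMS

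**Fixed $d$.** The standard method of traversing a hyperplane arrangement extends `budgetIV_scalar` to several parameters. We record it as the benchmark for Sect. 4.2.

**Theorem 1 (Sweep).** *For fixed $d$, one can decide budget feasibility, and find the infimum and supremum over $\mathcal T$ of a given linear function such as $\mathrm{ATE}(\boldsymbol x;\boldsymbol x_0)$, in $\mathcal O((nK)^d\log n)$ arithmetic operations.*

Unless P = NP, the NP-hardness for $d>1$ discussed by Penn et al. (2025) therefore requires $d$ to grow.

**Arbitrary $d$.** The feasibility of a linear program depends on the assignment in a complicated way. Once its tight constraints have been guessed, however, the dependence is linear. The two halves of an assignment can then be enumerated separately.

**Theorem 2 (Square-root search).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that budget feasibility can be decided deterministically in time $S_{\boldsymbol b}^{1/2+\varepsilon}\,C_\varepsilon^{\,n}\,\mathrm{poly}(L)$.*

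This improves on enumeration when $\log S_{\boldsymbol b}$ is much larger than $n$. It always gives time $n^{(1/2+\varepsilon)n}\mathrm{poly}(L)$, after renaming $\varepsilon$.

## 4 LOWER BOUNDS

### 4.1 Every Budget Vector Encodes Satisfiability

**Theorem 3 (Encoding).** *There are a constant $C$ and a randomized algorithm with the following property. The input is a 3-CNF formula $F$ with $m\geq1$ clauses, an integer $n$, and any budget vector $\boldsymbol b$ for $n$ instruments with $\log S_{\boldsymbol b}\ge Cm$. In time $\mathrm{poly}(n)$, the algorithm lists instances with $n$ instruments and budgets exactly $\boldsymbol b$ such that:*

1. *if $F$ is unsatisfiable, no listed instance is feasible;*
2. *if $F$ is satisfiable, some listed instance is feasible with probability at least $1/2$.*

The difficulty is that $\log S_{\boldsymbol b}$ can far exceed $n$, so one instrument must hold many Boolean variables. A linear equation can only multiply the instrument's whole violation by a coefficient, and all instruments share the same thresholds. We choose the residues of the thresholds modulo several coprime numbers so that one coefficient acts differently on each stored bit. This turns $F$ into a single congruence. The quotient in the congruence is unknown and has exponentially many possible values. Further instruments, with random coefficients, absorb it.

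**Corollary 3.1 (Search is unavoidable).** *Assume ETH. There is a constant $c>0$ for which the following holds. Let $\boldsymbol b^{(n)}$ be budget vectors for $n=1,2,\dots$ instruments, computable in time $\mathrm{poly}(n)$. Suppose that $\Lambda_n:=\log S_{\boldsymbol b^{(n)}}$ satisfies $\Lambda_n/\log n\to\infty$ and $\Lambda_{n+1}\le2\Lambda_n$ for large $n$. Then no algorithm decides all instances with these budgets in time $S_{\boldsymbol b}^{\,c}\,\mathrm{poly}(L)$.*

**Corollary 3.2 (Two extra instruments suffice).** *Assume ETH. For some $c>0$, no algorithm decides budget feasibility in time $n^{cn}\,\mathrm{poly}(L)$, even when $\boldsymbol b=(1,2,\dots,n)$, $d=n-2$ and (B1\*) holds.*

The value $n-2$ cannot be raised. For $d=n$, the set $\mathcal T$ is never empty. For $d=n-1$, the image of $h$ is a hyperplane $\boldsymbol a\cdot\boldsymbol\gamma=t$. It meets $\boldsymbol\Gamma$ exactly when $|t|\le\sum_i|a_i|\tau_{\ell(i)}$ for some assignment, and sorting finds the best assignment.

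### 4.2 The Exact Exponent for Fixed $d$

The next bound needs neither specially chosen thresholds nor long numbers.

**Theorem 4 (Optimality of the sweep).** *Assume SETH. Fix $d\ge1$, a rational $\kappa\in(0,1]$ and $\varepsilon>0$. No algorithm decides budget feasibility in time $\mathcal O((nK)^{d-\varepsilon})$ on all instances with $d$ parameters and $n^{\kappa-\varepsilon}\le K\le n^{\kappa+\varepsilon}$. This holds even if (B1\*) is satisfied, all numbers have $\mathcal O(\log n)$ bits, and*
$$\tau_\ell=\ell,\qquad b_\ell=\ell\,n/K\qquad(\ell\in[K]).$$

The construction resembles a vernier scale. As a linear function of $\boldsymbol\theta$ increases, one family of violations rises and another falls at a slightly different speed. The budget at each threshold fails periodically, and the difference in speed gives different thresholds different phases. In this way $n$ instruments and $K$ thresholds enforce a congruence condition over about $nK$ periods.

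Knowing that the budgets are correct does not help.

**Corollary 4.1 (Sign of the effect).** *Under SETH, with $d,\kappa,\varepsilon$ and the range of $K$ as in Thm. 4, no $\mathcal O((nK)^{d-\varepsilon})$-time algorithm decides whether a given ATE has the same sign throughout $\mathcal T$. This holds even under the promise that $\mathcal T\neq\emptyset$ and $b_1\ge0.99n$.*

## 5 RELATED WORK

With one threshold, budget feasibility is known as the maximum feasible subsystem problem or as consensus maximization. It is NP-hard (Amaldi and Kann, 1995) and W[1]-hard in $d$ (Giannopoulos et al., 2009; Chin et al., 2018). Giannopoulos et al. also obtain an $n^{\Omega(d)}$ bound under ETH. Erickson et al. (2006) and Munteanu et al. (2026) give lower bounds of roughly $n^d$ for related problems, assuming that affine degeneracy testing is hard. All of these problems can be solved in about $n^d$ time, whereas Thm. 4 reaches $n^{2d-o(1)}$. Its first step, storing truth values as residues modulo small primes, adapts an idea of Stockmeyer and Meyer (1973).

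The closest precedent for Thm. 3 is Socała (2014). He proves a $2^{\Omega(n\log n)}$ bound under ETH for deciding whether two weighted bipartite graphs have perfect matchings of equal weight, also by packing many variables into each choice. His reduction sets the edge weights freely. Budget constraints supply only weights of the product form $a_i\tau_\ell$, and we must also handle prescribed tier sizes. The related problem of regression with shuffled responses is NP-hard (Pananjady et al., 2016; Hsu et al., 2017). We know of no earlier superexponential bound for product weights.

The two easy cases in our proof of Thm. 3 follow the familiar route from satisfiability to $k$-SUM (cf. Pătraşcu and Williams, 2010). The use of random linear forms to hit a target goes back to universal hashing and its application to subset sums (Carter and Wegman, 1979; Impagliazzo and Naor, 1996). Thm. 2 combines the meet-in-the-middle method (Horowitz and Sahni, 1974) with dominance search, as Impagliazzo et al. (2014) do for integer programs.

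Within causal inference, Boushehrian et al. (2026) give lower bounds on the complexity of sharp analytical bounds in discrete IV models, which is a different question. The 3SUM and hyperclique hypotheses, which supported many geometric lower bounds, were recently refuted (Alman and Vassilevska Williams, 2026; Fischer, 2026). We use neither.

## 6 DISCUSSION

Our lower bounds are conditional, and they concern exact computation in the worst case. They leave room for approximate methods and for algorithms that are fast on typical data. Thm. 3 holds for all budgets but chooses its own thresholds, using numbers with polynomially many bits. Thm. 4 uses evenly spaced thresholds and short numbers, but needs $K$ to grow with $n$. Its proof applies to formulas with $N$ variables and clauses of length up to $2\sqrt N$, so it would survive a refutation of SETH that did not extend to such formulas.

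Two questions remain open. For $K=n$ and unrestricted $d$, the best constant $c$ in the running time $n^{cn}$ lies in $(0,1/2]$ under ETH, and we have not determined it. We also do not know whether Cor. 3.2 holds with evenly spaced thresholds.

## A PROOFS

### A.1 Proof of Thm. 1

Consider the arrangement of the at most $2nK$ hyperplanes $h_i=\pm\tau_\ell$ with $h_i$ nonconstant. Membership in $\mathcal T$ is constant on each relatively open face, and $\mathcal T$ is closed. Hence $\mathcal T$ is a finite union of closed faces. These are pointed polyhedra because $\boldsymbol\beta_\Phi$ has rank $d$.

On a pointed polyhedron, a linear function either attains its supremum at a vertex or is unbounded along an edge. It therefore suffices to intersect $\mathcal T$ with the $\mathcal O((nK)^{d-1})$ lines cut out by $d-1$ of the hyperplanes. On each line, sort the at most $2nK$ crossings and sweep through them. Maintain one counter per threshold and the number of unmet budgets, and test each crossing point and each interval between crossings. This takes $\mathcal O(nK\log n)$ operations per line. ∎

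### A.2 Proof of Thm. 2

We use the following result of Chan (2008). For $\varepsilon\in(0,1)$ and $M$ red and blue points in $\mathbb R^D$, the $k$ pairs in which a blue point dominates a red point coordinatewise can be reported in time $\mathcal O(c_\varepsilon^DM^{1+\varepsilon}+k)$. Stopping at the time bound for $k=0$ decides whether such a pair exists.

List the $n$ places in order of tier, and split them into odd and even positions. Each half contains at least $\lfloor n_\ell/2\rfloor$ places of tier $\ell$. We have $n_\ell!\le4^{n_\ell}(\lfloor n_\ell/2\rfloor!)^2$ and $(\lceil n/2\rceil!)^2\le n\cdot n!$. Hence a given set of instruments can be assigned to the tiers of one half in at most $(n4^nS_{\boldsymbol b})^{1/2}$ ways.

Fix an assignment, put $u_i:=\tau_{\ell(i)}$, and let $J:=\{i:u_i<\infty\}$. If the polyhedron $\{\boldsymbol\theta:|h_i(\boldsymbol\theta)|\le u_i,\ i\in J\}$ is nonempty, it has a minimal face. That face has the form $\{\boldsymbol\theta:h_i(\boldsymbol\theta)=s_iu_i,\ i\in I\}$, where $s_i=\pm1$ and the gradients indexed by $I\subseteq J$ form a basis for the span of those indexed by $J$.

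Enumerate $J$, $I$, the signs, and the set of instruments in the first half. There are at most $16^n$ choices. For each choice, the equations $h_i=s_iu_i$ $(i\in I)$ are solvable. They determine each $h_j$, $j\in J$, as an affine function of $(u_i)_{i\in I}$. The requirements $|h_j|\le u_j$ thus become at most $2n$ affine inequalities in $(u_i)_{i\in J}$.

Move the terms of the first half to the left and all other terms to the right. Each assignment of the first half consistent with $J$ gives a red vector of left sides. Each such assignment of the second half gives a blue vector of right sides. The instance is feasible exactly when some choice has a dominating pair. Chan's algorithm gives the stated time. ∎

### A.3 Proof of Thm. 3

#### A.3.1 Preliminaries

We specify the image of $h$ by linear equations in $\boldsymbol\gamma$ and recover $(\boldsymbol\beta_y,\boldsymbol\beta_\Phi)$ by Gaussian elimination. If the equations have at most one solution, we decide feasibility directly. We then omit the instance if it is infeasible, and otherwise list any instance with $\boldsymbol\beta_y=\boldsymbol0$.

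**Ties between thresholds may be allowed.** For each assignment, consider the least $s\ge0$ for which the system $|h_i(\boldsymbol\theta)|\le\tau_{\ell(i)}+s$ is solvable. It is the value of a linear program of size $\mathrm{poly}(L)$. It is therefore either $0$ or at least some computable $\delta=2^{-\mathrm{poly}(L)}$. Replacing $\tau_\ell$ by $\tau_\ell+\ell\delta/(2K)$ removes ties and preserves the answer.

**Violations can be forced to equal thresholds.** Write $\bar n:=b_K$ and consider the equations
$$\gamma_i=\tau_K+1\quad(i>\bar n),\qquad\sum_{i\le\bar n}\gamma_i=\sum_{\ell\le K}n_\ell\tau_\ell.\tag{1}$$
Suppose $\boldsymbol\gamma\in\boldsymbol\Gamma$ satisfies (1). The instruments $i>\bar n$ fill tier $K+1$. The others satisfy $\gamma_i\le\tau_{\ell(i)}$, and the two sides have equal sums. So, under (1), $\boldsymbol\gamma\in\boldsymbol\Gamma$ if and only if $\gamma_i=\tau_{\ell(i)}$ for all $i\le\bar n$, for some assignment of $[\bar n]$ to tiers $1,\dots,K$.

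**Formulas can be written as equations.** Pad each clause to three literals by repetition. We use the standard reduction to one-in-three satisfiability (cf. Schaefer, 1978). The clause $x\vee y\vee z$ holds exactly when there are $v_1,\dots,v_4\in\{0,1\}$ with
$$(1-x)+v_1+v_2=1,\qquad v_2+y+v_3=1,\qquad v_3+v_4+(1-z)=1.$$
This turns $F$ into a system $\mathcal E$ of $3m$ equations in at most $7m$ binary variables. We combine equations using the following fact. For integers $r_0,\dots,r_{k-1}\in[-2,2]$,
$$\Big|\sum_e4^er_e\Big|<4^k,\qquad\text{and the sum is zero only if every }r_e=0.\tag{2}$$
For the second claim, reduce modulo $4^{e+1}$, where $e$ is the first index with $r_e\ne0$.

#### A.3.2 Splitting into Three Cases

Let $\mu_1\ge\dots\ge\mu_K$ be the sizes $n_1,\dots,n_K$ in decreasing order. A tier's position in this order is its *rank*. A *scale* is an integer $s\ge20$ with $2^s\le K$, and we write $\nu_s:=\mu_{2^s}$. Define
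$$A:=\log\binom n{\bar n},\qquad B:=\max_{\ell\le K}\log\binom{\bar n}{b_\ell},\qquad V:=\sum_{\text{scales }s}s\,2^s\nu_s.$$

**Lemma 1.** $\log S_{\boldsymbol b}\le A+162B+4V$.

*Proof.* Let $n':=\bar n-\mu_1$. Then
$$S_{\boldsymbol b}=\binom n{\bar n}\binom{\bar n}{\mu_1}\frac{n'!}{\prod_{\rho\ge2}\mu_\rho!}.$$
If tier $\ell$ has rank one, every $\mu_1$-subset of $[\bar n]$ is the difference of a $b_\ell$-subset and a $b_{\ell-1}$-subset. Hence $\log\binom{\bar n}{\mu_1}\le2B$.

Next, $n'\le4B$. If $\mu_1\ge\bar n/2$, this follows from $2^{n'}\le\binom{\bar n}{n'}=\binom{\bar n}{\mu_1}$. Otherwise some $b_\ell$ lies in $[\bar n/4,3\bar n/4]$, which gives $B\ge\bar n/4$.

Since $\sum_{\rho\ge2}\rho^{-2}\le1$, the multinomial theorem bounds the last factor of $S_{\boldsymbol b}$ by $\prod_{\rho\ge2}\rho^{2\mu_\rho}$. Grouping the ranks above $2^{20}$ into the intervals $(2^s,2^{s+1}]$ gives
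$$2\sum_{\rho\ge2}\mu_\rho\log\rho\le40n'+2\sum_{s}(s+1)2^s\nu_s\le160B+4V.\qquad∎$$

The largest of $A$, $B$ and $V$ is therefore at least $Cm/167$. The algorithm branches on which it is.

#### A.3.3 The Cases $A$ and $B$

By (2), $\mathcal E$ is equivalent to one equation $\sum_vw_vx_v=t$. After complementing some variables, we may assume that all $w_v\ge0$.

Suppose that $1\le k\le M/2$ and $\log\binom Mk\ge28m$. Put $w:=\lfloor\log(M/k)\rfloor\ge1$. Since $\log\binom Mk\le k\log(eM/k)\le4kw$, we can split the variables into $k$ batches of size at most $w$. Partition $[M]$ into $k$ blocks of size at least $2^w$. Give the indices $i$ in block $j$ distinct integers $a_i$: all subset sums of the weights in batch $j$, and further numbers exceeding $|t|$. Then

> $F$ is satisfiable if and only if one can select one index from each block so that the selected $a_i$ sum to $t$.

**$A$ is largest.** Take $M=n$ and $k=\min(\bar n,n-\bar n)$. Set all thresholds to zero, so that $\boldsymbol\Gamma$ consists of the vectors with at least $\bar n$ zeros.

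- If $k=n-\bar n$, require that $\boldsymbol\gamma$ sum to one on each block and that $\boldsymbol a\cdot\boldsymbol\gamma=t$. A solution with at most $k$ nonzero entries is exactly the indicator of a valid selection.
- Otherwise $k=\bar n$. Let $\gamma_i=a_i-x_j$ for $i$ in block $j$, where $\boldsymbol x\in\mathbb R^k$ ranges over the solutions of $\sum_jx_j=t$. Each block contains at most one zero. So $k$ zeros can occur exactly when a valid selection exists.

**$B$ is largest.** Let $\ell^*$ attain the maximum. Set $\tau_\ell=0$ for $\ell\le\ell^*$ and $\tau_\ell=1$ for $\ell^*<\ell\le K$, and impose (1). The feasible vectors $(\gamma_i)_{i\le\bar n}$ are the binary vectors with $b_{\ell^*}$ zeros. Take $M=\bar n$ and $k=\min(b_{\ell^*},\bar n-b_{\ell^*})$. Let $\boldsymbol x$ be whichever of $(\gamma_i)_{i\le\bar n}$ and $(1-\gamma_i)_{i\le\bar n}$ has $k$ ones. Require that $\boldsymbol x$ sum to one on each block and that $\boldsymbol a\cdot\boldsymbol x=t$. Again, feasibility is equivalent to the existence of a valid selection.

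#### A.3.4 The Case $V$

Here $V\ge Cm/167$. The largest scale has $2^s>K/2$, so $V\ge K$. Also $V=\mathcal O(n\log n)$, by the disjointness of the groups defined next.

**Step 1: tiers and instruments.** For each scale $s$, the tiers with rank in $(2^{s-1},2^s]$ have at least $\nu_s$ places each. Split them into four *groups* $(s,1),\dots,(s,4)$ of $G_s:=2^{s-3}$ tiers. Call the first three *data groups*. Put $w_s:=\lfloor(s-3)/2\rfloor\ge s/3$. Within each data group, give every tier $\ell$ a label $y_\ell\in\{0,1\}^{w_s}$, using all labels equally often.

Choose disjoint sets of instruments from $[\bar n]$ as follows:

- $q_s:=\nu_sG_s/2$ *words* for each data group of scale $s$;
- $\nu_sG_s$ *carries* for each group $(s,4)$.

This is possible because no group receives more instruments than it has places. There are at most $V$ words.

A *cell* is a pair $(i,j)$, where $i$ is a word of scale $s$ and $j\in[w_s]$ is a position. Draw an independent uniform bit $\xi_{ij}$ for every cell. Call an assignment *proper* if it sends each word to a tier of its own group. Under a proper assignment, cell $(i,j)$ has the value $y_{\ell(i),j}\oplus\xi_{ij}$.

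**Step 2: storing the formula.** Make three copies of every variable of $\mathcal E$. Add equations stating that copy 1 equals copy 2 and that copy 2 equals copy 3. In each original equation, use copy $p$ in the $p$-th term. For $p=1,2,3$, store the $p$-th copies in distinct cells belonging to the groups $(s,p)$. There are $\sum_sq_sw_s\ge V/48$ such cells, which is enough when $C$ is large.

We now have $\mathcal O(m)$ equations. Each involves at most three cells, and these belong to *different groups*. The *type* of an equation is the set of (group, position) pairs of its cells. There are $\mathcal O(\log^6K)$ types. For a type $\sigma$, define
$$\varphi_\sigma(\ell):=\begin{cases}y_{\ell,j}&\text{if tier }\ell\text{ lies in a group }g\text{ with }(g,j)\in\sigma,\\0&\text{otherwise.}\end{cases}$$
This is well defined because each group occurs at most once in $\sigma$.

Under a proper assignment, a cell $(i,j)$ in an equation of type $\sigma$ has the value $\varphi_\sigma(\ell(i))$ or $1-\varphi_\sigma(\ell(i))$, according to the known bit $\xi_{ij}$. Combine the $m_\sigma$ equations of type $\sigma$ using (2). This gives integers $a_{i\sigma}$ and $t_\sigma$ such that, for proper assignments, these equations all hold exactly when
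$$\sum_{\text{words }i}a_{i\sigma}\,\varphi_\sigma(\ell(i))=t_\sigma.\tag{3}$$
For every proper assignment, the two sides of (3) differ by less than $4^{m_\sigma}$.

To enforce properness, define the following for each data group $g$ of scale $s$:
$$\varphi_g(\ell):=(K+1)\,\mathbb I[\ell\in g],\qquad a_{ig}:=\mathbb I[i\text{ is a word of }g],\qquad t_g:=(K+1)q_s.$$

**Step 3: one congruence.** Let $\alpha$ range over the types and the data groups. Give each $\alpha$ its own prime, using the smallest primes available. Let $Q_\alpha$ be the least power of that prime exceeding $4^{m_\sigma}$ if $\alpha$ is a type $\sigma$, or exceeding $(K+1)V$ if $\alpha$ is a group. Put $Q:=\prod_\alpha Q_\alpha$ and $R:=Q+1$. Then
$$\log Q=\mathcal O(m+\log^7V).\tag{4}$$

By the Chinese remainder theorem, choose $a_i,t\in[0,Q)$ with $a_i\equiv a_{i\alpha}$ and $t\equiv t_\alpha\pmod{Q_\alpha}$ for all $\alpha$. For a tier $\ell$ in a data group, let $\tau_\ell$ be the integer in $[\ell R,\ell R+Q)$ with $\tau_\ell\equiv\varphi_\alpha(\ell)\pmod{Q_\alpha}$ for all $\alpha$. For every other tier $\ell\le K$, let $\tau_\ell:=\ell R$, so that $\tau_\ell\equiv\ell\pmod Q$. These thresholds are strictly increasing.

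**Lemma 2.** *An assignment of $[\bar n]$ to tiers $1,\dots,K$ satisfies*
$$\sum_{\text{words }i}a_i\tau_{\ell(i)}\equiv t\pmod Q\tag{5}$$
*if and only if it is proper and its cell values satisfy all equations of Step 2.*

*Proof.* Reduce (5) modulo $Q_g$. A word of $g$ contributes $K+1$ if its tier lies in $g$, and a number in $[0,K]$ otherwise. All other words contribute zero. The total lies in $[0,t_g]$, and $t_g<Q_g$. So the congruence modulo $Q_g$ holds exactly when all words of $g$ are assigned within $g$.

For a proper assignment, reducing (5) modulo $Q_\sigma$ gives (3) as a congruence. Since $Q_\sigma>4^{m_\sigma}$, this is equivalent to (3) itself. ∎

**Step 4: absorbing the quotient.** Take a prime in $(K,2K]$, and let $P$ be its least power exceeding $V(K+1)R$. By (4), $\log P=\mathcal O(m+\log^7V)$. Since $V\ge Cm/167$, a sufficiently large absolute constant $C$ ensures that
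$$P\le\tfrac14\,2^{V/16}.\tag{6}$$
Draw $c_0$, and a coefficient $c_i$ for each carry $i$, independently and uniformly from $\{0,\dots,P-1\}$. For each $k\in\{0,\dots,nK+1\}$, list the instance defined by (1) and
$$R\Big(\sum_{\text{words }i}a_i\gamma_i-t\Big)=Q\Big(\sum_{\text{carries }i}c_i\gamma_i+R(c_0-Pk)\Big).\tag{7}$$
All of this takes time $\mathrm{poly}(n)$.

**Soundness.** Suppose a listed instance is feasible. By (1), there is an assignment with $\gamma_i=\tau_{\ell(i)}\in\mathbb Z$ for $i\le\bar n$. Reducing (7) modulo $Q$ gives (5). By Lemma 2, $F$ is satisfiable.

**Completeness.** Fix cell values that satisfy the equations of Step 2, giving unused cells the value zero. Each word then needs a tier with one particular label. Because of the bits $\xi_{ij}$, the needed labels are independent and uniform.

In a data group of scale $s$, each label has at least $p_s:=\nu_sG_s2^{-w_s}\ge2^{w_s}$ places. The number of words that need it is binomial with mean $p_s/2$. By the Chernoff bound, this number exceeds $p_s$ with probability at most $e^{-p_s/6}$. We have $w_s\ge8$, and each value of $w_s$ occurs for at most two scales. So the probability that any label is oversubscribed is at most
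$$6\sum_{w\ge8}2^we^{-2^w/6}<\tfrac14.$$

Suppose that none is, and assign each word to a place with the label it needs. By Lemma 2,
$$z:=\frac1Q\Big(\sum_{\text{words }i}a_i\tau_{\ell(i)}-t\Big)$$
is an integer. It satisfies $|z|\le V(K+1)R<P$ and does not depend on the $c_i$.

Consider the ways of assigning the carries to their own groups so that each tier in group $(s,4)$ is used exactly $\nu_s$ times. Their number $W$ satisfies
$$\log W\ge\sum_s\nu_s\log(G_s!)\ge\sum_s\nu_sG_s(s-5)\ge V/16.$$
Any two of them differ at some carry by a nonzero integer of absolute value less than $K$, and such an integer is a unit modulo $P$. Hence the $W$ values $c_0+\sum_{\text{carries}}c_i\ell(i)$ are uniform and pairwise independent modulo $P$. By Chebyshev's inequality and (6), the probability that none is congruent to $z$ is at most $P/W\le1/4$.

If one is, then $c_0+\sum_{\text{carries}}c_i\ell(i)-Pk=z$ for an integer $k$. The bound $|z|<P$ gives $0\le k\le nK+1$. Assign the remaining instruments of $[\bar n]$ to the remaining places of tiers $1,\dots,K$. Put $\gamma_i=\tau_{\ell(i)}$ for $i\le\bar n$ and $\gamma_i=\tau_K+1$ otherwise. Each carry has $\gamma_i=R\,\ell(i)$, so both sides of (7) equal $QRz$. Instance $k$ is therefore feasible. The total failure probability is at most $1/2$. ∎

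### A.4 Proofs of Cors. 3.1 and 3.2

Given a formula with a large number $m$ of clauses, find the least $n$ with $\Lambda_n\ge Cm$. Then $\Lambda_n\le2Cm$ and $n=2^{o(m)}$. Apply Thm. 3 and run the supposed algorithm on each listed instance, repeating to reduce the error probability. This decides the formula in time $2^{2cCm+o(m)}$, which contradicts ETH for $c=\delta/(3C)$. This proves Cor. 3.1.

For $\boldsymbol b=(1,\dots,n)$ we have $S_{\boldsymbol b}=n!\ge n^{n/2}$, $A=0$ and $B\le n$. By Lemma 1, $V$ is the largest of the three for large $n$. The instances are then defined by just two equations: the sum in (1), and (7).

Equation (7) has nonzero coefficients on all words, since $a_i\equiv1\pmod{Q_g}$ for a word of $g$. It has zero coefficients on all instruments that are neither words nor carries. Both sets have at least two members. So the two equations are independent, and no nontrivial combination of them involves only one coordinate. Thus $d=n-2$ and (B1\*) holds. The argument above now proves Cor. 3.2. ∎

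### A.5 Proof of Thm. 4

#### A.5.1 Evenly Spaced Budgets Can Enforce a Periodic Constraint

**Lemma 3 (Vernier).** *Let $g\ge1$ and $H\ge2$ be integers, and let $\eta\in(0,1]$. There is an explicit list of $28gH$ nonconstant affine functions with the following properties for every $t\in[0,gH^2]$.*

1. *All of their values lie in $(0,14H]$.*
2. *Let $N_\ell(t)$ be the number of values that are at most $\ell$. Then $N_\ell(t)\ge2g\ell$ for all $\ell\in[14H]$ if and only if $t\notin\mathbb Z+(0,\eta)$.*

*Proof.* For $j\in[4gH]$, take the rising and falling functions
$$f_j^+(t):=2H+\frac{Hj+t}{gH+1},\qquad f_j^-(t):=2H+\frac{H(j-1)-t+\eta}{gH-1}.$$
Since $gH-1\ge gH/2$, their values lie in $(0,10H]$. Add $4gH$ *low* functions equal to $1-t/(2gH^2)$ and $16gH$ *high* functions equal to $4H+1-t/(2gH^2)$. Property 1 follows.

The inequality $N_\ell\ge2g\ell$ always holds outside the range $2H<\ell\le4H$:

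- for $\ell\le2H$, the low functions suffice;
- for $4H<\ell\le10H$, the low and high functions suffice;
- for $\ell>10H$, all functions count.

Now let $\ell=2H+k$ with $k\in[2H]$. All low functions count and no high function does. We have $f_j^\pm(t)\le\ell$ exactly when $j\le J^\pm$, where
$$J^+:=gk+\Big\lfloor\frac{k-t}H\Big\rfloor,\qquad J^-:=gk+1+\Big\lfloor\frac{t-k-\eta}H\Big\rfloor.$$
Both numbers are at most $4gH$. Hence
$$N_\ell(t)=4gH+\max(J^+,0)+\max(J^-,0).$$
Put $x:=(t-k)/H$. The expression $1+\lfloor-x\rfloor+\lfloor x-\eta/H\rfloor$ equals $-1$ if the fractional part of $x$ lies in $(0,\eta/H)$, and equals $0$ otherwise. Therefore
$$4gH+J^++J^-=2g\ell-\mathbb I\big[t\in k+H\mathbb Z+(0,\eta)\big].\tag{8}$$

If $t\notin\mathbb Z+(0,\eta)$, then (8) gives $N_\ell(t)\ge2g\ell$ for every $k$. Otherwise the indicator in (8) equals one for some $k\in(H,2H]$. For that $k$ we have $J^+\ge g(k-H)\ge0$ and $J^-\ge gk-2\ge0$. So $N_\ell(t)=2g\ell-1$. ∎

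#### A.5.2 Formulas as Linear Incongruences

**Lemma 4.** *Fix $d$. Let $F$ have $N$ variables and distinct nonempty clauses of length at most $2\sqrt N$. For large $N$, one can compute in time $2^{o(N)}$:*

- *integers $M_1,\dots,M_d=2^{N/d+o(N)}$;*
- *$2^{o(N)}$ triples $(\boldsymbol u,P,r)$ with $\boldsymbol u\in\mathbb Z_{\ge0}^d\setminus\{\boldsymbol0\}$, $\|\boldsymbol u\|_1\le2^{o(N)}$, $2\le P\le2^{o(N)}$ and $0\le r<P$.*

*The satisfying truth assignments of $F$ correspond bijectively to the points $\boldsymbol z\in\prod_j\{0,\dots,M_j-1\}$ with $\boldsymbol u\cdot\boldsymbol z\not\equiv r\pmod P$ for all triples. The all-false truth assignment, if satisfying, corresponds to $\boldsymbol z=\boldsymbol0$.*

*Proof.* Split the variables into $d$ nearly equal parts. Split each part into blocks of $\lambda:=\lceil2\log N\rceil$ variables, with at most one shorter block. Give each block its own prime $p\in(2^\lambda,2^{\lambda+1})$. By the prime number theorem, this interval contains more than $N$ primes when $N$ is large. Let $M_j$ be the product of the primes of part $j$. Then $\log M_j=N/d+\mathcal O(N/\log N)$.

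By the Chinese remainder theorem, $z_j$ corresponds bijectively to its tuple of residues modulo these primes. For a block of $\lambda'$ variables, require that its residue be less than $2^{\lambda'}$, and read the binary digits as truth values. Require also that each clause hold. There are at most $N+(2N+1)^{2\sqrt N}=2^{o(N)}$ requirements. Each concerns a nonempty set $I$ of at most $2\sqrt N$ primes.

For one requirement, put
$$P:=\prod_{p\in I}p=2^{o(N)},\qquad u_j:=\sum_{p\in I\text{ in part }j}P/p.$$
If $p\in I$ belongs to part $j$, then $\boldsymbol u\cdot\boldsymbol z\equiv(P/p)z_j\pmod p$, and $P/p$ is invertible modulo $p$. So $\boldsymbol u\cdot\boldsymbol z\bmod P$ determines all residues that the requirement concerns. List $(\boldsymbol u,P,r)$ for each value $r$ at which the requirement fails. ∎

#### A.5.3 Assembling the Instance

Apply Lemma 4. Let $M:=\max_jM_j$, and let $U$ be the largest $\|\boldsymbol u\|_1$. Set
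$$x:=\frac N{d(1+\kappa)},\qquad H:=2^{1+\lfloor\kappa x\rfloor},\qquad g:=d\Big\lceil\frac{UM+2}{H^2}\Big\rceil=2^{(1-\kappa)x+o(N)}.$$
Take the following copies of the construction in Lemma 3:

- for each $j\in[d]$, one with $t=\theta_j$ and $\eta=1$;
- for each triple, one with $t=(\boldsymbol u\cdot\boldsymbol\theta+P-r+1)/P$ and $\eta=2/P$.

On the box $\mathcal B:=\prod_j[0,M_j-1]$, every such $t$ lies in $[0,gH^2]$. For the first kind of copy, $t\notin\mathbb Z+(0,\eta)$ says that $\theta_j$ is an integer. For the second kind and integral $\boldsymbol\theta$, it says that $\boldsymbol u\cdot\boldsymbol\theta\not\equiv r\pmod P$.

Number the copies $e=0,\dots,E-1$, where $E=2^{o(N)}$. Add $14He$ to all functions of copy $e$, and make each resulting function a coordinate of $h$. Put $K:=14HE+1$. For each $j\in[d]$, add $g/d$ copies of each of the two coordinates
$$K-\frac{\theta_j}{2M},\qquad K-\frac{M_j-1-\theta_j}{2M}.\tag{9}$$
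There are now $n=28gHE+2g=2gK$ instruments. Set $\tau_\ell=\ell$ and $b_\ell=2g\ell$.

Since $b_K=n$, feasibility requires the functions (9) to be at most $K$, which forces $\boldsymbol\theta\in\mathcal B$. On $\mathcal B$, these functions lie in $(K-1,K]$, and the functions of copy $e$ lie in $(14He,14H(e+1)]$. So the last budget holds on $\mathcal B$. For $\ell\in[14H]$, the number of violations that are at most $14He+\ell$ equals $28gHe+N_\ell(t)$, where $N_\ell(t)$ refers to copy $e$. By Lemma 3, $\mathcal T$ is exactly the set of points $\boldsymbol z$ in Lemma 4. In particular, $\mathcal T\ne\emptyset$ if and only if $F$ is satisfiable.

No coordinate of $h$ is constant, and the gradients of (9) span $\mathbb R^d$. So (B1\*) holds. All numbers have $\mathcal O(N)=\mathcal O(\log n)$ bits, and
$$n=2^{x+o(N)},\qquad K=2^{\kappa x+o(N)},\qquad(nK)^d=2^{N+o(N)}.$$
Thus $K=n^{\kappa+o(1)}$, and the instance is built in time at most $2^{N/(1+\kappa)+o(N)}$. An algorithm with running time $\mathcal O((nK)^{d-\varepsilon})$ would decide it in time $2^{(1-\varepsilon/d)N+o(N)}$.

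For each fixed $k$, Lemma 4 covers all $k$-CNF formulas with sufficiently many variables. We would therefore solve $k$-SAT in time $\mathcal O(2^{(1-\delta)N})$ with $\delta>0$ independent of $k$, contradicting SETH. ∎

### A.6 Proof of Cor. 4.1

Given $F$, introduce a variable $x_0$. Add $\neg x_0$ to every clause, and add the clause $x_0\vee\neg x_i$ for every original variable $x_i$. The all-false truth assignment satisfies the new formula. There is another satisfying truth assignment exactly when $F$ is satisfiable.

Apply the construction of Appx. A.5 to the new formula. Then $\boldsymbol0\in\mathcal T$, and every other point of $\mathcal T$ has $\sum_j\theta_j\ge1$. Add $99n$ instruments with violation $\theta_1/M$, and raise every budget by $99n$. The last budget still forces $\boldsymbol\theta\in\mathcal B$, where the new violations lie in $[0,1]$. So $\mathcal T$ is unchanged, and the first budget now covers at least 99% of the instruments.

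Finally, translate the parameter so that every feasible $\theta_1$ decreases by $1/2$. Take $\boldsymbol\Phi$ to be the identity and $\boldsymbol x-\boldsymbol x_0=(1,\dots,1)$. The ATE equals $-1/2$ at one feasible point and is at least $1/2$ at all others. Its sign is therefore constant on $\mathcal T$ exactly when $F$ is unsatisfiable. The running-time calculation of Appx. A.5 applies unchanged. ∎
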